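\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\Aut}{{\rm Aut}}
\newcommand{\codim}{{\rm codim}\,}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cP}{{\cal P}}
\newcommand{\PP}{{\mathbb P}^1}
\newcommand{\ot}{\otimes}
\newcommand{\lra}{\longrightarrow}
\newcommand{\ov}{\overline}
\newcommand{\sse}{\subseteq}
\newcommand{\lu}{\langle}
\newcommand{\ru}{\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The variety of optimal algorithms for multiplying
$3\times2$ by $2\times3$ matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, over an arbitrary field, all optimal bilinear algorithms
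for multiplying a $3\times2$ matrix by a $2\times3$ matrix. They use 15
multiplications. Up to equivalence they form three explicit families,
with 2, 3 and 4 parameters, and one isolated algorithm. We also find the
automorphism group of every optimal algorithm; it always embeds in
$S_3\times Z_2$. Over an algebraically closed field the variety of
optimal algorithms has four irreducible components, of dimensions 21, 22,
23 and 19, and a general member of the second one has no nontrivial
automorphisms. This solves a problem of Burichenko for the format
$(2,3,3)$. The proofs do not use a computer.
\end{abstract}

\paragraph{1. The Hopcroft--Kerr algorithm.} The product of a $3\times2$
matrix and a $2\times3$ matrix has nine entries, and computing them one
by one takes 18 multiplications. In 1971 Hopcroft and Kerr \cite{HK}
showed that 15 are enough, even if the entries do not commute.

Their construction can be described as follows. Each of the three
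principal $2\times2$ submatrices of the result is a product of two
$2\times2$ matrices, so Strassen's algorithm \cite{Strassen} computes it
with 7 multiplications. One can arrange that two of these multiplications
give the first diagonal entry and two others give the second. Every
diagonal entry belongs to two principal submatrices. If the three copies
of Strassen's algorithm are chosen compatibly, they share the
multiplications spent on the diagonal, and the total is
$3\cdot7-3\cdot2=15$.

In this paper we find all the ways of doing the job with 15
multiplications. Throughout, algorithms are bilinear and exact.

\paragraph{2. Motivation of the work.} Write $R(m,n,p)$ for the least
length of an algorithm multiplying $m\times n$ by $n\times p$ matrices.
Permuting $m,n,p$ gives an isomorphic tensor \cite{HM}, so the formats
$(3,2,3)$ and $(2,3,3)$ present the same problem.

De Groote \cite{Groote} proved in 1978 that all optimal algorithms of
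format $(2,2,2)$ are equivalent to Strassen's. Burichenko \cite{Bur14}
found the automorphism group of that algorithm and proposed to look for
other optimal algorithms among the highly symmetric ones. In the same
paper he posed the problem of determining the variety of optimal
algorithms for the formats $(2,2,3)$, $(2,2,4)$, $(2,3,3)$ and $(3,3,3)$.
For $(2,3,3)$ the closest earlier results known to us are these.
Covanov \cite{Cov} treated the field of two elements by exhaustive
computation, and found that there the linear span of the 15 products is
unique up to equivalence. Berger, Absil, De Lathauwer, Jungers and
Van Barel \cite{Berger} observed numerically that over the reals two
randomly found algorithms are very likely to be inequivalent. Burichenko
\cite{Bur15} showed that Hopcroft's algorithm has automorphism group
$S_3\times Z_2$.

We solve the problem for the format $(2,3,3)$; the other three formats
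are not treated here.
\begin{itemize}
\item We list all optimal algorithms, over every field
(Theorem~\ref{th:main}). Two families follow the pattern of Hopcroft and
Kerr. A general member of the third and largest family is not glued from
Strassen algorithms in this way. There is also one isolated algorithm.
\item We decide which of them are equivalent and find their automorphism
groups (Theorem~\ref{th:aut}).
\item Over an algebraically closed field we find the irreducible
components of the variety (Corollary~\ref{cor}). On three components
every algorithm has a nontrivial symmetry. On the remaining one a general
algorithm has none.
\end{itemize}

The proof also yields $R(2,3,3)=15$. When \cite{Bur14} was written, the
lower bound known over arbitrary fields was 14 \cite{Blaser}. Lower
bounds for the formats $(n,2,m)$ have recently been improved in
\cite{Yang,TPSR}, and we claim no priority for the value 15. The only
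nontrivial lower bound that we use is Alekseyev's theorem \cite{Alek}
that $R(2,2,3)=11$ over every field. The dimension count that opens the
proof of Proposition~\ref{pr:three} is related to Koszul flattenings
\cite{LO} and to the tests used in border apolarity \cite{CHL}.

\paragraph{3. Algorithms and matrix polynomials.} Let $K$ be a field, and
let $U$, $V$, $W$ be spaces over $K$ of dimensions 3, 2, 3. We regard the
elements of $V$ as linear forms on the projective line $\PP$. For each
$x\in\PP$ we fix a vector representing $x$, so that forms can be
evaluated at $x$, and a nonzero form $g_x\in V$ vanishing at $x$. For a
point called $x_i$ we write $g_i$ instead of $g_{x_i}$. Whenever the
letters $j,k,l$ are used together, $\{j,k,l\}=\{1,2,3\}$.

Write $UV=U\ot V$ and $WV=W\ot V$. A nonzero $a\in UV$ is a linear form
with values in $U$. Either it has rank 1, that is $a=ug_x$, or it has
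rank 2 and vanishes nowhere. A {\em product} is a nonzero tensor
$a\ot b\in UV\ot WV$, considered up to a scalar. Following the
terminology of \cite{Bur14}, we call it {\em regular} if both factors
have rank 1 and {\em exceptional} if both have rank 2.

Multiplication of forms gives a map
$$ \mu: UV\ot WV\lra U\ot W\ot S^2V,\qquad a\ot b\mapsto ab, $$
where $(ab)(x)=a(x)\ot b(x)$. After reordering the factors, its kernel is
$$ O=U\ot W\ot\delta,\qquad \delta=v_1\ot v_2-v_2\ot v_1, $$
where $v_1,v_2$ is a basis of $V$. Let $e_1,e_2,e_3$ and $f_1,f_2,f_3$ be
bases of $U$ and $W$. Name the entries in row $i$ of the first matrix
$e_iv_1,\ e_iv_2$, and those in column $h$ of the second matrix
$f_hv_2,\ -f_hv_1$. Then the $(i,h)$ entry of the matrix product is
$e_i\ot f_h\ot\delta$. So $O$ is the span of the nine bilinear forms to
be computed.

If $\sum a_i\ot b_i\ot c_i$ is a shortest decomposition of the matrix
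multiplication tensor, then the $a_i\ot b_i$ are linearly independent and
their span contains $O$. Conversely, products with these two properties
determine the $c_i$ uniquely. We may therefore define an {\em algorithm}
to be a linearly independent set of products whose span contains $O$.
Its {\em length} is the number of products.

The group
$$ \Gamma=(PGL(U)\times PGL(V)\times PGL(W))\rtimes\lu\tau\ru $$
acts on algorithms. Here $\tau$ interchanges $UV$ and $WV$ by means of
$e_i\leftrightarrow f_i$. This is the full isotropy group of the tensor,
transposition included \cite{Groote,Bur22}. Algorithms in one
$\Gamma$-orbit are {\em equivalent}, and the stabilizer of an algorithm
$\cP$ is its {\em automorphism group} $\Aut(\cP)$.

As in \cite{Bur14}, the {\em quasiprojection} of a subspace
$L\sse L_1\ot L_2$ to $L_1$ is the least subspace $L'$ such that
$L\sse L'\ot L_2$. The next lemma will be used many times.

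\begin{lemma}\label{l:small}
Take at most three nonzero tensors $u_i\ot w_i$, with the $u_i$ pairwise
non-proportional and the $w_i$ pairwise non-proportional. Then they are
linearly independent. If a linear combination of them has rank $1$, then
either it has only one nonzero coefficient, or it has three, the $u_i$
are coplanar, and the $w_i$ are coplanar.
\end{lemma}

{\em Proof.} A combination with exactly two nonzero coefficients has rank
2, and hence one with three is nonzero. If the three $u_i$ are
independent, the rank of the latter is $\dim\lu w_1,w_2,w_3\ru\geq2$.
The same holds with $u$ and $w$ interchanged. \eop

For nonzero $u\in U$, $w\in W$ and distinct $x,y\in\PP$, define the
{\em pair}
$$ [u,w;x,y]=\{\,ug_x\ot wg_y,\ \ ug_y\ot wg_x\,\}. $$
Both of its products are sent by $\mu$ to $(u\ot w)g_xg_y$, which we call
the {\em image} of the pair. No other product is sent to a multiple of
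this image.

Let $x_1,x_2,x_3$ be distinct points. Three pairs $[u_j,w_j;x_k,x_l]$,
$j=1,2,3$, form a {\em block} if the $u_j$ are pairwise non-proportional
and span a plane $U'$, and the $w_j$ are pairwise non-proportional and
span a plane $W'$. Up to scalars there are unique nonzero $a$ and $b$
with $a(x_j)\in\lu u_j\ru$ and $b(x_j)\in\lu w_j\ru$ for all $j$. They
have rank 2, and we call $a\ot b$ the {\em exceptional product of the
block}. The following lemma is Strassen's algorithm in our notation.

\begin{lemma}\label{l:block}
The six regular products of a block and its exceptional product span a
space that contains $U'\ot W'\ot\delta$. The image of this space under
$\mu$ is spanned by the images of the three pairs.
\end{lemma}

{\em Proof.} Rescale so that $\sum u_j=0$, $\sum w_j=0$ and $\sum g_j=0$.
Then $a=u_1g_2-u_2g_1$, $b=w_1g_2-w_2g_1$, and expanding gives
$ab=-\sum_j(u_j\ot w_j)g_kg_l$. The six regular products are independent
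by Lemma~\ref{l:small}. The quasiprojection of their span to $U\ot W$ has
dimension 3, while that of $a\ot b$ has dimension 4. So all seven
products are independent. The kernel of $\mu$ on their span therefore has
dimension 4, and it lies in $U'\ot W'\ot\delta$. \eop

\paragraph{4. The list of optimal algorithms.} Fix distinct points
$x_1,x_2,x_3\in\PP$. For $\alpha,\beta\in K^\ast$ put
\begin{equation}\label{f:uw}
\begin{array}{lll}
u_1=e_2-e_3, & u_2=e_3-e_1, & u_3=e_1-\alpha e_2,\\
w_1=f_2-f_3, & w_2=f_3-f_1, & w_3=f_1-\beta f_2.
\end{array}
\end{equation}
Any three vectors $u_j=u_{jk}e_k+u_{jl}e_l$ with nonzero coefficients can
be brought to this form by rescaling them and the $e_j$. The resulting
parameter is
\begin{equation}\label{f:alpha}
\alpha=-\,u_{13}u_{21}u_{32}\,/\,(u_{12}u_{23}u_{31}).
\end{equation}

{\em The family $\cA$.} Take the six pairs
$$ [e_j,f_j;x_k,x_l],\qquad [u_j,w_j;x_k,x_l]\qquad (j=1,2,3). $$
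For each $j$ the pairs containing $e_k$, $e_l$ and $u_j$ form a block.
Let $\cA(\alpha,\beta)$ consist of the twelve products in the pairs and
the exceptional products of these three blocks.

{\em The family $\cB$.} Let $x_0$ be a fourth point of $\PP$. Define
$\cB(\alpha,\beta;x_0)$ in the same way, starting from the six pairs
$$ [e_j,f_j;x_0,x_j],\qquad [u_j,w_j;x_k,x_l]\qquad (j=1,2,3). $$

In both cases the span contains $O$, by Lemma~\ref{l:block}. The images
of the six pairs are independent, as one sees by evaluating at
$x_1,x_2,x_3$ and using Lemma~\ref{l:small}. So the span has dimension
$9+6$, and we have algorithms of length 15. These two families are built
on the Hopcroft--Kerr pattern.

When $\alpha=\beta=1$ there are additional symmetries. To see them,
identify both $U$ and $W$ with the space of vectors with coordinate sum
zero in $K^4=\lu\varepsilon_0,\ldots,\varepsilon_3\ru$, by
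$e_j=f_j=\varepsilon_j-\varepsilon_0$. Up to sign, the six vectors
$e_j,u_j$ become the six differences $\varepsilon_h-\varepsilon_i$.

{\em The family $\cC$.} Let $X=\{x_0,x_1,x_2,x_3\}$ be a set of four
points. The pairs of $\cB(1,1;x_0)$ are
$[\varepsilon_h-\varepsilon_i,\varepsilon_h-\varepsilon_i;x_h,x_i]$.
Up to a scalar there is a unique relation
$\sum_{i=0}^3\gamma_i\,g_i\ot g_i=0$, and all $\gamma_i$ are nonzero.
For $y\in\PP$ put
$$ a_y=\sum_{i=0}^3\gamma_i\,g_i(y)\,\varepsilon_ig_i\ \in UV. $$
This depends linearly and injectively on the vector representing $y$, and
the multiples of the $a_y$ fill the plane
\begin{equation}\label{f:plane}
\Big\{\,\sum_{j=1}^3\xi_je_jg_j\ \Big|\ \sum_{j=1}^3\xi_jg_j(x_0)=0\,\Big\}.
\end{equation}
Let $Y\sse\PP$ be any set of three points, which may meet $X$. Let
$\cC(X,Y)$ consist of the twelve products in the pairs and the products
$a_y\ot a_y$, $y\in Y$. For $Y=\{x_1,x_2,x_3\}$ this is $\cB(1,1;x_0)$.
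Any three of the tensors $a_y\ot a_y$ span the same space, so $\cC(X,Y)$
is always an algorithm.

{\em The algorithm $\cD$.} In $\cA(1,1)$ the three pairs containing
$u_1,u_2,u_3$ form a fourth block. So the span of $\cA(1,1)$ contains a
sixteenth product. If $g_1+g_2+g_3=0$, the four exceptional products are
$q_i\ot q_i$, where $q_0=\sum e_jg_j$ and $q_j=e_kg_l+e_lg_k$. Comparing
the coefficients of each $e_h\ot e_i$ shows that
\begin{equation}\label{f:16}
\sum_{i=0}^3q_i\ot q_i+\sum_{j=1}^3(e_j\ot e_j+u_j\ot u_j)\ot
(g_k\ot g_l+g_l\ot g_k)=0.
\end{equation}
All sixteen products occur in this relation, so any fifteen of them form
an algorithm. The group $S_4$ permutes the $\varepsilon_i$. We let it act
on $\PP$ by permuting the $x_j$ as it permutes the partitions
$\{0,j\}\cup\{k,l\}$. Then $S_4$ preserves the set of sixteen products.
It is transitive on the four exceptional ones and on the six pairs, and
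the transposition $(kl)$ interchanges the two products of
$[e_j,f_j;x_k,x_l]$. Hence omitting an exceptional product gives an
algorithm equivalent to $\cA(1,1)$, and omitting a regular product gives
a single algorithm up to equivalence. We call the latter $\cD$.

Our main result is that there is nothing else.

\begin{theorem}\label{th:main}
Let $K$ be any field. Every algorithm of format $(3,2,3)$ over $K$ has
length at least $15$. The algorithms of length $15$ are precisely those
equivalent to one of
$$ \cA(\alpha,\beta),\qquad \cB(\alpha,\beta;x_0),\qquad \cC(X,Y),\qquad\cD, $$
where $\alpha,\beta\in K^\ast$ and all the points lie in $\PP(K)$.
\end{theorem}

For example, over the field of two elements $\PP$ has only three points.
So there are exactly two classes, $\cA(1,1)$ and $\cD$. They have the
same span, in agreement with \cite{Cov}.

Let $G=S_3\times Z_2$ act on the parameters as follows. An odd
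permutation inverts $\alpha$ and $\beta$, and an even one fixes them. A
permutation moves $x_0$ by the projective transformation that permutes
$x_1,x_2,x_3$ accordingly. The generator of $Z_2$ interchanges $\alpha$
and $\beta$ and fixes $x_0$.

\begin{theorem}\label{th:aut}
Let $K$ be any field. Count $\cB(1,1;x_0)$ in the family $\cC$ only.

(1) Algorithms of different types $\cA$, $\cB$, $\cC$, $\cD$ are
inequivalent.

(2) Two algorithms of type $\cA$, or two of type $\cB$, are equivalent if
and only if their parameters lie in one $G$-orbit. The automorphism group
is isomorphic to the stabilizer of the parameters in $G$.

(3) $\cC(X,Y)$ and $\cC(X',Y')$ are equivalent if and only if some
element of $PGL(V)$ takes $X$ to $X'$ and $Y$ to $Y'$. The automorphism
group of $\cC(X,Y)$ is $H\times Z_2$, where $H\leq PGL(V)$ is the
stabilizer of both $X$ and $Y$.

(4) $\Aut(\cD)\cong Z_2\times Z_2$.
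\end{theorem}

\begin{cor}\label{cor}
(1) The automorphism group of every optimal algorithm of format $(3,2,3)$
embeds in $S_3\times Z_2$. If ${\rm char}\,K\ne3$, it has order $12$
exactly for the classes of $\cA(1,1)$ and $\cA(-1,-1)$.

(2) If $K$ is algebraically closed, the variety of optimal algorithms has
four irreducible components. They correspond to $\cA$, $\cB$, $\cC$,
$\cD$ and have dimensions $21$, $22$, $23$, $19$. A general algorithm of
type $\cB$ has trivial automorphism group.
\end{cor}

Theorem~\ref{th:main} is proved in paragraphs 5--8, and the other two
statements in paragraph 9.

\paragraph{5. Quasiprojections and special points.} Until the last step
of paragraph 8, the field $K$ is algebraically closed and
$\cP=\{a_i\ot b_i\mid 1\leq i\leq15\}$ is an algorithm of length 15. We
do not assume that it is optimal. Let $E$ be its span and $R=\mu(E)$.
Then $\dim R=6$ and $E=\mu^{-1}(R)$. We shall find all the products in
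$E$, whether or not they belong to $\cP$. Each statement below has a
mirror image, with $U$ and $W$ interchanged, which we use freely.

\begin{lemma}\label{l:restr}
Let $U'\sse U$ be a subspace. Then $R\cap(U'\ot W\ot S^2V)$ has dimension
at most $1$ if $\dim U'=1$, and at most $3$ if $\dim U'=2$.
\end{lemma}

{\em Proof.} Reduce modulo $U'$. The image of $E$ is spanned by products
and contains the forms to be computed in the format $(2,2,3)$,
respectively $(1,2,3)$. So its dimension is at least $R(2,2,3)=11$,
respectively $R(1,2,3)=6$. Hence the image of $R$ has dimension at least
$11-6=5$, respectively $6-3=3$. \eop

If $ug\ot b$ and $ug'\ot b'$ lie in $E$, the lemma shows that $gb$ and
$g'b'$ are proportional. This gives the following rule.
\begin{quote}
$(\ast)$ {\em Two different products in $E$ whose first factors both lie
in $u\ot V$ form a pair. The same holds for second factors in $w\ot V$.
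In particular, different pairs in $E$ have non-proportional $u$ and
non-proportional $w$.}
\end{quote}

For $x\in\PP$ let $R_x\sse U\ot W$ be the image, and $R^x\sse R$ the
kernel, of evaluation at $x$ on $R$. Let $U_x$ and $W_x$ be the
quasiprojections of $R_x$ to $U$ and $W$.

\begin{prop}\label{pr:three}
$\sum_{x\in\PP}\codim W_x\geq3$.
\end{prop}

{\em Proof.} Let $I$ be the set of those $i$ for which $a_i$ has rank 1,
and write $a_i=u_ih_i$ with $h_i\in V$ for $i\in I$. Put
$$ B=\lu b_i\mid i\notin I\ru,\qquad
C=VB+\lu h_ib_i\mid i\in I\ru\sse W\ot S^2V, $$
where $VB$ is the span of all $gb$ with $g\in V$, $b\in B$. Thus $C$ is
the quasiprojection of $R$ to $W\ot S^2V$. Define
$$ T_0=WV/B,\qquad T_1=(W\ot S^2V)/C,\qquad T_2=(W\ot S^3V)/VC. $$

{\em Step 1: $\dim T_2\geq3$.} Avoiding finitely many proper subspaces,
choose $u\in U$ such that

(a) for each $i$, $u$ is not in the span of the values of $a_i$;

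(b) if some of the $a_i$ span a space containing $u\ot V$, then they span
$UV$.

\noindent Let a bar denote reduction modulo $u$, and put
$A=\ov U\ot V$, so $\dim A=4$. By (a), $\ov a_i$ has the same rank as
$a_i$. So the quasiprojection of $\ov R$ to $W\ot S^2V$ is still $C$. Let
$S$ be the span of the tensors $\ov a_i\ot\ov a_i\ot b_i$, and consider
$$ S\ \stackrel{1\ot\mu}{\lra}\ A\ot\ov R\ \lra\
\Lambda^2\ov U\ot W\ot S^3V. $$
The second map is the exterior product on $\ov U$ combined with
multiplication of forms. Its image is $\Lambda^2\ov U\ot VC$. The
composite is zero, because $\ov a_i(x)\wedge\ov a_i(x)=0$.

The first map is injective. Indeed, an element of its kernel lies in
$\ov U\ot\ov U\ot W\ot(V\ot\delta)$ and is invariant under the
interchange of the two factors $A$. But $V\ot\delta\sse V^{\ot3}$ meets
its image under the interchange of the first two factors only in 0: an
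element $g\ot\delta$ of the intersection satisfies $g\ot v_1=v_1\ot h$
and $g\ot v_2=v_2\ot h$ for some $h$, so $g=0$. Therefore
\begin{equation}\label{f:ineq}
\dim S+\dim VC\leq4\dim\ov R.
\end{equation}

By Lemma~\ref{l:restr}, $\dim\ov R$ is 5 or 6. Suppose it is 5. Then
$\dim\ov E=11$, so eleven of the $\ov a_i\ot b_i$ are independent, and
$\dim S\geq11$. Now (\ref{f:ineq}) gives $\dim VC\leq9$.

Suppose $\dim\ov R=6$. Then the kernel of $E\lra\ov E$ is
$u\ot W\ot\delta$, of dimension 3. We claim that $\dim S=15$. Otherwise
there is a relation $\sum_{i\in J}\lambda_i\,\ov a_i\ot\ov a_i\ot b_i=0$
with $J$ nonempty and all $\lambda_i\ne0$. Then
$$ \varphi\mapsto\sum_{i\in J}\lambda_i\,\varphi(\ov a_i)\,a_i\ot b_i $$
maps $A^\ast$ into $u\ot W\ot\delta$. This map is nonzero, since the
$a_i\ot b_i$ are independent. Hence the span of the $a_i$, $i\in J$,
contains $u\ot V$, and by (b) it equals $UV$. So the $\ov a_i$, $i\in J$,
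span $A$, and the map is injective. This is impossible, as $4>3$. Thus
$\dim S=15$, and again $\dim VC\leq9$. Since $\dim(W\ot S^3V)=12$, Step 1
is complete.

{\em Step 2: $\dim T_0\leq4$.} For $x\in\PP$ consider the map
$a\ot b\mapsto a(x)\ot(b+B)$. It takes $E$ into the span of the tensors
$u_i\ot(b_i+B)$, $i\in I$, and it takes $O$ onto the image of
$U\ot Wg_x$ in $U\ot T_0$. Letting $x$ vary, we get $|I|\geq3\dim T_0$.
If $\dim T_0\geq5$, then $|I|=15$. But then $B=0$ and $\dim T_0=6$, which
contradicts the inequality.

{\em Step 3.} Choose a nonzero $g\in V$ proportional to no $h_i$. The
$b_i$ span $WV$, because $E\supseteq O$. It follows that $T_n$ is spanned
by the classes of $g^nb_i$, $i\in I$, for $n=0,1,2$. So multiplication by
$g$ gives surjections $T_0\to T_1\to T_2$. By Steps 1 and 2 one of them,
say $T_n\to T_{n+1}$, is bijective. Choose a basis of $T_n$ among the
$g^nb_i$. The corresponding $g^{n+1}b_i$ form a basis of $T_{n+1}$. In
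these bases multiplication by $g_x$ is diagonal, and the entry with index
$i$ vanishes exactly when $h_i(x)=0$. Therefore
$$ \sum_x\dim\,(T_{n+1}/g_xT_n)=\dim T_{n+1}\geq3. $$
Evaluation at $x$ identifies $T_{n+1}/g_xT_n$ with $W/W_x$. \eop

By the definition of $U_x$ and $W_x$, every product $a\ot b\in E$
satisfies
\begin{equation}\label{f:van}
b(x)\notin W_x\ \Rightarrow\ a(x)=0,\qquad\quad
a(x)\notin U_x\ \Rightarrow\ b(x)=0.
\end{equation}
Define the two sets of {\em special points}
$$ \Sigma=\{x\mid W_x\ne W\},\qquad \Sigma'=\{x\mid U_x\ne U\}. $$

\begin{lemma}\label{l:special}
(1) Let $x\in\Sigma$. Then $\dim W_x=2$ and $\dim R_x\in\{2,3\}$. The
vectors $u$ occurring in products $ug_x\ot b\in E$ with $b(x)\notin W_x$
span $U$.

(2) $|\Sigma|\geq3$ and $|\Sigma'|\geq3$.

(3) Let $x\in\Sigma$, $y\in\Sigma'$ and $x\ne y$. Then $E$ contains a
pair $[u,w;x,y]$ with $u\notin U_y$ and $w\notin W_x$. For every
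$z\ne x,y$ we have $u\in U_z$ and $w\in W_z$.
\end{lemma}

{\em Proof.} For $y\ne x$ the map $a\ot b\mapsto a(y)\ot b(x)$ takes $O$
onto $U\ot W$. Compose it with the projection to $U\ot(W/W_x)$. By
(\ref{f:van}), only products $ug_x\ot b$ with $b(x)\notin W_x$ survive.
So their vectors $u$ span $U$, and $\cP$ contains at least $3\,\codim W_x$
such products. Since $\mu$ is injective on $Ug_x\ot WV$, we get
$$ 3\,\codim W_x\leq\dim R^x=6-\dim R_x. $$
Also $\dim R_x\geq\dim W_x$, as $R_x$ is spanned by tensors of rank 1.
These inequalities prove (1), and (2) follows from
Proposition~\ref{pr:three}.

For (3), project further to $(U/U_y)\ot(W/W_x)$. Some product survives,
and by (\ref{f:van}) it has the form $ug_x\ot wg_y$. The other product of
its pair has the same image, so it also lies in $E$. The last assertion
follows by evaluating this image at $z$. \eop

\paragraph{6. Three common special points.}

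\begin{prop}\label{pr:common}
$|\Sigma\cap\Sigma'|\geq3$.
\end{prop}

{\em Proof.} Suppose not. Then there is a point
$x_0\in\Sigma\setminus\Sigma'$. Take distinct $x_1,x_2,x_3\in\Sigma'$ and
write $U_j=U_{x_j}$. Lemma~\ref{l:special}(3) gives pairs
$[u_{0j},w_{0j};x_0,x_j]$ with $u_{0j}\in(U_k\cap U_l)\setminus U_j$. So
the three planes $U_j$ are distinct, and
$U_k\cap U_l=\lu u_{0j}\ru$. A second point of $\Sigma\setminus\Sigma'$
would give another pair with the vector $u_{01}$, contrary to $(\ast)$.
Hence $|\Sigma\setminus\Sigma'|=1$, and likewise
$|\Sigma'\setminus\Sigma|=1$. After renumbering,
$$ \Sigma=\{x_0,x_1,x_2\},\qquad\Sigma'=\{x_1,x_2,x_3\}. $$

Now Lemma~\ref{l:special}(3) gives a pair $[u_{hi},w_{hi};x_h,x_i]$ for
all $0\leq h<i\leq3$. Let $p_{hi}$ be its image. At each of the four
points exactly three of the $p_{hi}$ are nonzero, and their values are
independent by $(\ast)$ and Lemma~\ref{l:small}. So the six $p_{hi}$ form
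a basis of $R$. Since $x_3\notin\Sigma$, the vectors
$w_{01},w_{02},w_{12}$ are not coplanar. Since $x_0\notin\Sigma'$,
neither are $u_{12},u_{13},u_{23}$.

Let $a\ot b\in E$ be a product outside the six pairs, and expand $ab$ in
this basis. Evaluate at $x_3$ and at $x_0$, and apply
Lemma~\ref{l:small}. We find that at most one of $p_{01},p_{02},p_{12}$
occurs, and at most one of $p_{12},p_{13},p_{23}$. So there are at most
three terms. Evaluation at a general point shows that there are exactly
three, with coplanar vectors $u$. They must be $p_{03}$, $p_{0h}$,
$p_{i3}$ with $h,i\in\{1,2\}$. If $h\ne i$, then
$u_{i3}\in\lu u_{03},u_{0h}\ru=U_i$ and also $u_{i3}\in U_h$. This makes
$u_{i3}$ proportional to $u_{03}$, contrary to $(\ast)$. So $h=i$.
Evaluation at $x_0,x_i,x_3$ now shows that $a\ot b$ is the exceptional
product of the block formed by these three pairs.

Thus $E$ contains at most $12+2$ products, whereas $\cP\sse E$. \eop

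\paragraph{7. The six pairs.} Fix distinct
$x_1,x_2,x_3\in\Sigma\cap\Sigma'$. Write $U_j,W_j,R_j,R^j$ for the spaces
attached to $x_j$, and put $r_j=\dim R_j\in\{2,3\}$. By
Lemma~\ref{l:special}(3) the planes $U_j$ are distinct, and so are the
planes $W_j$. Let
$$ \lu c_j\ru=U_k\cap U_l,\qquad \lu d_j\ru=W_k\cap W_l. $$
Call a pair $[u,w;x_k,x_l]$ contained in $E$ a {\em $j$-pair}. Let
$Z_j\sse R^k\cap R^l$ be the span of the images of the $j$-pairs, and put
$m_j=\dim Z_j$. Then $1\leq m_j\leq r_j$.

Consider a product $ug_j\ot b\in E$. If $b$ vanishes at $x_k$ or $x_l$,
the product belongs to an $l$-pair or a $k$-pair. Otherwise
$u\in\lu c_j\ru$, and by $(\ast)$ there is at most one such product. We
call it $s_j$ if it exists. In the same way, a product $a\ot wg_j\in E$
belongs to a $k$-pair or an $l$-pair, or is the unique product
$t_j=a\ot d_jg_j$ with $a(x_k)\ne0$ and $a(x_l)\ne0$. Note that
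$\mu(s_j)$ and $\mu(t_j)$ vanish at $x_j$ but not at $x_k$ or $x_l$.

Let $\pi_j(a\ot b)=a(x_j)\ot b\in U\ot WV$. Since
$\pi_j(O)=U\ot Wg_j$, the space $\pi_j(E)$ consists of all elements whose
value at $x_j$ lies in $R_j$. So it has dimension $9+r_j$. We have
$\pi_j(E)=M_j+N_j$, where $M_j$ is spanned by the images of the products
in $E$ with $(ab)(x_j)\ne0$, and $N_j$ by the images of those with
$b(x_j)=0$. The map $\mu$ embeds the span of the latter products in
$R^j$. Hence
\begin{equation}\label{f:MN}
\dim N_j\leq6-r_j,\qquad \dim M_j\geq9+r_j-\dim N_j.
\end{equation}

\begin{lemma}\label{l:r3}
Suppose $r_j=3$.

(1) If $m_j=1$, then $s_k$ and $s_l$ exist.

(2) $m_k+m_l\leq3$.

(3) If $m_k=m_l=1$, then $s_j$ and $t_j$ exist and form a pair
$[c_j,d_j;x_j,y_j]$ with $y_j\notin\{x_1,x_2,x_3\}$.
\end{lemma}

{\em Proof.} (1) The elements of $U_j\ot WV$ whose value at $x_j$ lies in
$R_j$ form a space of dimension 9. It contains $M_j$, and by (\ref{f:MN})
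it equals $M_j$. So $M_j\supseteq U_j\ot Wg_j$, and evaluation at $x_k$
maps $M_j$ onto the 2-dimensional space $U_j\ot(W/W_k)$. A product that
contributes to this image has $a(x_k)=0$, by (\ref{f:van}), and has
$(ab)(x_j)\ne0$. So it is either $s_k$ or the product $ug_k\ot wg_l$ of
the unique $j$-pair. Both are needed. The same argument applies to $s_l$.

(2) We have $Z_k\oplus Z_l\sse R^j$ and $\dim R^j=3$.

(3) Let $u_k,w_k$ and $u_l,w_l$ be the vectors of the $k$-pair and the
$l$-pair. By Lemma~\ref{l:special}(1), $s_j=c_jg_j\ot b$ exists,
$b(x_j)\notin W_j$, and $c_j,u_k,u_l$ is a basis of $U$. Likewise $t_j$
exists and $d_j,w_k,w_l$ is a basis of $W$. The images of the two pairs,
together with $\mu(s_j)$ and $\mu(t_j)$, are four elements of $R^j$, so
they are dependent. Modulo $c_j$ and $d_j$ the first two remain
independent and the last two vanish. Hence $\mu(s_j)$ and $\mu(t_j)$ are
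proportional. It follows that $b=d_jh$ for some $h\in V$, and $h$
vanishes at none of $x_1,x_2,x_3$. \eop

\begin{lemma}\label{l:r2}
Suppose $r_j=2$. Then $m_j=2$, and every product in $E$ with
$(ab)(x_j)\ne0$ either belongs to a $j$-pair or is exceptional. In
particular, $s_k$ and $s_l$ do not exist.
\end{lemma}

{\em Proof.} Let $j=1$. Both quasiprojections of $R_1$ are planes. So
$R_1$ is spanned by $z=u\ot w$ and $z'=u'\ot w'$, with $u,u'$ independent
and $w,w'$ independent. Up to scalars, $R_1$ contains no other tensors of
rank 1. The products in $E$ with $(ab)(x_1)\ne0$ therefore fall into two
classes, that of $z$ and that of $z'$. Let $B_z$ and $B_{z'}$ be the
spans of the second factors in these classes. Then
$M_1=(u\ot B_z)\oplus(u'\ot B_{z'})$, and (\ref{f:MN}) gives
\begin{equation}\label{f:BB}
\dim B_z+\dim B_{z'}\geq11-\dim N_1\geq7.
\end{equation}

The space $B_z$ lies in $\{b\mid b(x_1)\in\lu w\ru\}$, which has
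dimension 4. On this space $b(x_2)\in W_2$ and $b(x_3)\in W_3$ are two
independent linear conditions, because they are already independent on
$Wg_1$. Suppose $\dim B_z=4$. Then the class of $z$ contains a product
with $b(x_2)\notin W_2$ and a product with $b(x_3)\notin W_3$. By
(\ref{f:van}) their first factors are $ug_2$ and $ug_3$. By $(\ast)$ they
form the 1-pair $[u,w;x_2,x_3]$, and so
\begin{equation}\label{f:w}
w\notin W_2\cup W_3.
\end{equation}
All of this applies equally to $z'$. By (\ref{f:BB}) we may assume that
$\dim B_z=4$.

If a class contains a 1-pair, its other products are exceptional, by
$(\ast)$. So it suffices to show that the class of $z'$ also contains a
1-pair. Assume that it does not. Then $\dim B_{z'}\leq3$, and
(\ref{f:BB}) forces $\dim B_{z'}=3$ and $\dim N_1=4$. Hence the images of
the products with $b(x_1)=0$ span $R^1$. Together with the mirror
argument, this gives
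\begin{equation}\label{f:R1}
R^1=Z_2+Z_3+\lu\mu(t_1)\ru=Z_2+Z_3+\lu\mu(s_1)\ru,
\end{equation}
where a term is omitted if the product does not exist.

We claim that $m_2\geq2$. Suppose instead that there is only one 2-pair,
with vectors $u_2,w_2$. Let $L$ be the space of values of $R^1$ at $x_2$.
By (\ref{f:R1}), either $L=\lu u_2\ot w_2\ru$, or $\dim L=2$ and both
$s_1$ and $t_1$ exist. In the second case $c_1\notin\lu u_2\ru$ and
$d_1\notin\lu w_2\ru$ by $(\ast)$. Then both quasiprojections of $L$ are
planes, so $L$ contains just two tensors of rank 1 up to scalars. They
are $u_2\ot w_2$ and $c_1\ot d_1$.

Now let $a\ot b$ be an exceptional product in the class of $z$. Then
$b(x_3)\in W_3$. Subtracting from $ab$ a multiple of the image of
$[u,w;x_2,x_3]$, we get an element of $R^1$ with the same value at $x_2$.
So $b(x_2)$ lies in $\lu w_2\ru$ or in $\lu d_1\ru$. In the second case
$b(x_2)$ and $b(x_3)$ both lie in $W_3$, hence so does $b(x_1)$, contrary
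to (\ref{f:w}). Therefore $b\in\lu wg_2,w_2g_1\ru$. By (\ref{f:w}) the
condition $b(x_3)\in W_3$ then determines $b$ up to a scalar. This gives
$\dim B_z\leq2+1$, a contradiction. So $m_2\geq2$, and in the same way
$m_3\geq2$.

Since $\dim B_{z'}=3$, the class of $z'$ contains a product with
$b(x_2)\notin W_2$ or $b(x_3)\notin W_3$. By symmetry assume the latter.
Its first factor is $u'g_3$. It does not belong to a 1-pair, and it does
not vanish at $x_1$, so it is $s_3$. Hence $u'\in U_2$. By $(\ast)$, at
most two products of the class have a factor of rank 1: either there is
at most one for each of the two factors, or they are the two products of
a pair. So the class also contains an exceptional product $a\ot b$. Both
$a(x_1)$ and $a(x_2)$ lie in $U_2$, so $a\in U_2\ot V$.

Thus $Z_2$, $\mu(s_3)$ and $ab$ all lie in $U_2\ot W\ot S^2V$. Evaluating
at $x_3$ and then at $x_1$, we see that they span a space of dimension
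$m_2+2\geq4$. This contradicts Lemma~\ref{l:restr}. \eop

\begin{prop}\label{pr:six}
The images of six pairs form a basis of $R$. More precisely, one of the
following holds.

(A) For each $j$ we have $r_j=2$, and there are exactly two $j$-pairs.

(B) For each $j$ there is exactly one $j$-pair, and $s_j,t_j$ form a pair
$[c_j,d_j;x_j,y_j]$ with $y_j\notin\{x_1,x_2,x_3\}$.
\end{prop}

{\em Proof.} Suppose that the $r_j$ are not all equal, say $r_1=2$ and
$r_2=3$. By Lemma~\ref{l:r2}, $m_1=2$ and $s_2$ does not exist.
Lemma~\ref{l:r3}(2) gives $m_3=1$, so $r_3=3$ by Lemma~\ref{l:r2}. But
then $s_2$ exists by Lemma~\ref{l:r3}(1), a contradiction.

If all $r_j=2$, then (A) holds by Lemma~\ref{l:r2}. Let all $r_j=3$, and
suppose that some $m_j\geq2$, say for $j=1$. Lemma~\ref{l:r3}(2) gives
$m_3=1$ and $R^2=Z_1\oplus Z_3$. By Lemma~\ref{l:r3}(1), $s_2$ exists.
Since $\mu(s_2)\in R^2$, its value at $x_3$ is proportional to that of
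the image of the 3-pair. This contradicts $(\ast)$. So all $m_j=1$, and
(B) holds by Lemma~\ref{l:r3}(3).

In both cases at most three of the six images are nonzero at each $x_j$.
So the images are independent, by $(\ast)$ and Lemma~\ref{l:small}. \eop

\paragraph{8. The remaining three products.} We can now prove
Theorem~\ref{th:main}. Since $\cP\sse E$, the space $E$ contains at least
three products outside the six pairs.

{\em Case (A).} By Lemma~\ref{l:r2}, a product $a\ot b\in E$ outside the
pairs is exceptional. For each $j$, the tensor $(ab)(x_j)$ is proportional
to the tensor $u\ot w$ of one of the two $j$-pairs. So the three pairs
selected in this way form a block, and $a\ot b$ is its exceptional
product.

Encode such a selection by a vertex of the cube $\{0,1\}^3$. Two
different blocks cannot have two pairs in common, since otherwise four
pairs would have coplanar vectors $u$, contrary to Lemma~\ref{l:restr}.
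So we have at least three vertices, no two of them adjacent. No two are
opposite either, because every other vertex is adjacent to one of two
opposite vertices. After relabelling, three of the vertices are $100$,
$010$, $001$, and the only possible fourth is $111$.

Write the $j$-pair labelled 0 as $[e_j,f_j;x_k,x_l]$ and the one labelled
1 as $[u_j,w_j;x_k,x_l]$. Then $u_j\in\lu e_k,e_l\ru$ and
$w_j\in\lu f_k,f_l\ru$, with nonzero coefficients by $(\ast)$. The $e_j$
form a basis of $U$, because the first factors of the products in $E$
span $UV$. Likewise the $f_j$ form a basis of $W$. So we may assume
(\ref{f:uw}). The vertex $111$ gives a block only if $\alpha=\beta=1$. If
$(\alpha,\beta)\ne(1,1)$, then $E$ contains exactly fifteen products and
$\cP=\cA(\alpha,\beta)$. Otherwise $\cP$ consists of fifteen of the
sixteen products in (\ref{f:16}), and it is equivalent to $\cA(1,1)$ or
to $\cD$.

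{\em Case (B).} By $(\ast)$ the $c_j$ are pairwise non-proportional. So
the planes $U_j$ have no common line, and $e_j=c_j$ is a basis of $U$.
Likewise $f_j=d_j$ is a basis of $W$. The vectors of the $j$-pair are
$u_j=u_{jk}e_k+u_{jl}e_l$ and $w_j=w_{jk}f_k+w_{jl}f_l$, with nonzero
coefficients. Normalize them as in (\ref{f:uw}), and put $h_j=g_{y_j}$.

Let $a\ot b\in E$ be a product outside the six pairs. We listed in
paragraph 7 all the products with a factor vanishing at some $x_j$, and
they all belong to these pairs. So $a(x_j)\in U_j$ and $b(x_j)\in W_j$
are nonzero for each $j$. This means that
$$ a=\sum\xi_je_jg_j,\qquad b=\sum\eta_jf_jg_j, $$
where at most one $\xi_j$ and at most one $\eta_j$ is zero. The condition
$ab\in R$ says that
$$ ab=\sum\lambda_j(u_j\ot w_j)g_kg_l+\sum\kappa_j(e_j\ot f_j)g_jh_j $$
for some scalars $\lambda_j,\kappa_j$. Entry by entry, this reads
\begin{eqnarray}
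\xi_k\eta_l&=&\lambda_ju_{jk}w_{jl},\label{f:off}\\
\xi_j\eta_jg_j&=&\kappa_jh_j+\lambda_ku_{kj}w_{kj}g_l
+\lambda_lu_{lj}w_{lj}g_k.\label{f:diag}
\end{eqnarray}

Suppose first that $\xi_j\eta_j=0$ for some $j$. Then
$\lambda_k=\lambda_l=0$ by (\ref{f:off}), and $\kappa_j=0$ by
(\ref{f:diag}). So row $j$ and column $j$ of $ab$ vanish. Hence
$\xi_j=\eta_j=0$, and the other coordinates are nonzero. Evaluate
equation (\ref{f:diag}) with index $k$ at $y_k$, and that with index $l$
at $y_l$. Multiplying the results and using (\ref{f:off}), we get
$$ g_k(y_k)\,g_l(y_l)=g_l(y_k)\,g_k(y_l), $$
that is, $y_k=y_l$. So the pairs containing $e_k,e_l,u_j$ form a block.
Evaluation at $x_k,x_l,y_k$ shows that $a\ot b$ is its exceptional
product. We call it the $j$-th {\em edge product}.

Call the product {\em full} if all $\xi_j$ and $\eta_j$ are nonzero. In
that case (\ref{f:off}) gives
$$ \frac{\xi_k\eta_l}{\xi_l\eta_k}=\frac{u_{jk}w_{jl}}{u_{jl}w_{jk}}. $$
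If a full product exists, rescale the $f_j$ so that $\eta=\xi$ for this
product. Then we may take $w_{jk}=u_{jk}$ for all $j\ne k$. So
$\beta=\alpha$, and every full product can be written with $\eta=\xi$.
Eliminate the $\lambda_j$ by (\ref{f:off}), evaluate (\ref{f:diag}) at
$y_j$, and divide by $\xi_j$. We obtain
\begin{equation}\label{f:lin}
g_j(y_j)\,\xi_j=\frac{u_{lj}}{u_{lk}}\,g_k(y_j)\,\xi_k+
\frac{u_{kj}}{u_{kl}}\,g_l(y_j)\,\xi_l\qquad(j=1,2,3).
\end{equation}
All coefficients of this linear system are nonzero. Conversely, any
nonzero solution $\xi$ gives a product in $E$ with $\eta=\xi$: equations
(\ref{f:off}) define the $\lambda_j$, and then (\ref{f:diag}) can be
solved for the $\kappa_j$.

Suppose that $y_1,y_2,y_3$ are not all equal. Then there is at most one
edge product, so there are at least two full products. The solutions of
(\ref{f:lin}) therefore form a plane, given by one equation with nonzero
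coefficients. For each $j$ this plane contains a vector whose only zero
coordinate is $\xi_j$. This gives three edge products, a contradiction.

Hence $y_1=y_2=y_3=x_0$ for some point $x_0$. If there is no full
product, then $\cP=\cB(\alpha,\beta;x_0)$. Suppose there is one.
Normalize $g_j(x_0)=1$. Then (\ref{f:lin}) becomes
$$ \xi_1+\alpha^{-1}\xi_2+\xi_3=0,\qquad \alpha\xi_1+\xi_2+\xi_3=0,\qquad
\xi_1+\xi_2+\xi_3=0. $$
Since $\xi_1\ne0$, we get $\alpha=\beta=1$. By (\ref{f:plane}), the
products outside the pairs are exactly the $a_y\ot a_y$, $y\in\PP$. They
span a space of dimension 3. So $\cP$ consists of three of them and all
twelve regular products, that is, $\cP=\cC(X,Y)$.

{\em The lower bound.} Products whose first factor has rank 1 and whose
second factor has rank 2 span $UV\ot WV$. So an algorithm of length less
than 15 could be enlarged to one of length 15 by adding such products.
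But in the algorithms just found every product is regular or exceptional.

{\em Arbitrary fields.} An algorithm over $K$ is also an algorithm over
the algebraic closure. So its length is at least 15, and if the length is
15 it has one of the forms above over the closure. Each of the six pairs
has at least one product in the algorithm. Hence the points $x_i$ and the
lines spanned by $e_j,f_j,u_j,w_j$ are defined over $K$. The
normalization (\ref{f:uw}) can therefore be made over $K$, with
$\alpha,\beta\in K^\ast$. In type $\cC$ the points of $Y$ are defined
over $K$, since $y\mapsto a_y$ is a $K$-linear injection. The group $S_4$
used for $\cA(1,1)$ and $\cD$ is also defined over $K$. Finally, $\Gamma$
is transitive on the choices of the bases and of $x_1,x_2,x_3$.
Theorem~\ref{th:main} is proved. \eop

\paragraph{9. The full automorphism groups.}
{\em Proof of Theorem~\ref{th:aut}.} (1) Only $\cD$ has four exceptional
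products. The factors of the regular products vanish at three points in
type $\cA$, and at four points in types $\cB$ and $\cC$. In type $\cC$
the first factors of the exceptional products span a plane, and so do the
second factors. In $\cB(\alpha,\beta;x_0)$, with $g_j(x_0)=1$, these first
factors are
$$ e_2g_2-e_3g_3,\qquad e_3g_3-e_1g_1,\qquad e_1g_1-\alpha e_2g_2. $$
They are dependent only if $\alpha=1$. Similarly, the second factors are
dependent only if $\beta=1$.

(2) An equivalence between two algorithms of type $\cA$, or two of type
$\cB$, takes pairs to pairs and exceptional products to exceptional
products. So it permutes the three blocks, say by $\sigma\in S_3$, and
then it permutes $x_1,x_2,x_3$ by $\sigma$ too. Recording $\sigma$, and
whether the equivalence involves $\tau$, we get an element of $G$. If
this element is trivial, the equivalence fixes the three points $x_j$ and
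the lines spanned by $e_1,e_2,e_3,u_1,u_2$ and $f_1,f_2,f_3,w_1,w_2$. So
it is the identity. Conversely, every element of $G$ arises in this way:
permute the bases and the points, apply $\tau$ if required, and rescale
the bases to restore (\ref{f:uw}). By (\ref{f:alpha}), the effect on the
parameters is the action defined in paragraph 4. This proves (2).

(3) The map $\tau$ preserves $\cC(X,Y)$. Let $\rho\in PGL(V)$ take $X$ to
$X'$. Combine it with the corresponding permutation of the
$\varepsilon_i$, acting on both $U$ and $W$. The tensors
$\gamma_ig_i\ot g_i$ are determined by $X$ up to a common scalar, so the
resulting element takes $\cC(X,Y)$ to $\cC(X',\rho Y)$. It commutes with
$\tau$. Conversely, any equivalence takes $X$ to $X'$. If it does not
involve $\tau$, it is determined by its action on $\PP$, because that
action determines the images of the six pairs. This proves (3).

(4) An automorphism of $\cD$ preserves its span. By paragraph 8 it
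therefore permutes the sixteen products in (\ref{f:16}) and fixes the
omitted one. Consider an element of $\Gamma$ that preserves these sixteen
products, does not involve $\tau$, and fixes each of the four blocks. It
fixes each pair, since every pair is the intersection of two blocks. So
it is the identity. Hence the stabilizer of the set of sixteen products
is $S_4\times\lu\tau\ru$. The stabilizer of a pair in this group is
isomorphic to $Z_2^3$. The stabilizer of one product of the pair has
index 2 in it. \eop

{\em Proof of Corollary~\ref{cor}.} (1) The group $H$ of
Theorem~\ref{th:aut}(3) acts faithfully on the three points of $Y$. This
gives the embedding in type $\cC$, and in the other types it is clear.

Let ${\rm char}\,K\ne3$. The subgroup $S_3\leq PGL(V)$ permuting three
points is generated, in a suitable coordinate, by $x\mapsto1/x$ and
$x\mapsto1-x$. These maps have no common fixed point. The subgroup has at
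most one orbit of size 2, since an element of order 3 fixes at most two
points. So it has no invariant set of size 1 or 4, and order 12 does not
occur in types $\cB$ and $\cC$. In type $\cA$ it occurs exactly when
$\alpha=\beta=\alpha^{-1}$.

(2) We regard an algorithm as a point of the 15th symmetric power of
${\mathbb P}(UV)\times{\mathbb P}(WV)$. Each of the four types is swept
out by the identity component of $\Gamma$ from an irreducible family, so
it is irreducible. We have $\dim\Gamma=8+3+8=19$, and all stabilizers are
finite. By Theorem~\ref{th:aut} the numbers of essential parameters are
$2$, $3$, $7-3=4$ and $0$. This gives the dimensions.

It remains to check that no type lies in the closure of a type of larger
dimension. A limit of regular products is regular, and $\cD$ has only
eleven regular products. So $\cD$ is not a limit of algorithms of the
other types. Those algorithms all have exactly twelve regular products.
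The zeros of the twelve first factors have multiplicities $4,4,4$ in type
$\cA$, and $3,3,3,3$ in types $\cB$ and $\cC$. In a limit of the latter
all multiplicities are divisible by 3, so no algorithm of type $\cA$ is
such a limit. Finally, $\cB(\alpha,\beta;x_0)$ with $\alpha\ne1$ is not a
limit of algorithms of type $\cC$, because the first factors of its
exceptional products are independent.

The finite group $G$ acts faithfully on the irreducible variety of
triples $(\alpha,\beta;x_0)$. So a general triple has trivial
stabilizer. \eop

\end{document}
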